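# Second-Order Asymptotics of Two-Sample Tests with a Mixing Null Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent length-$n$ sequences over a finite alphabet are observed, and one must decide whether they have the same law. For i.i.d. sequences and a fixed type-I error $\epsilon$, Harsha, Ravi, and Koch found the second-order term of the type-II error of the Gutman test. This paper determines how much memory under the null hypothesis their result tolerates. The alternatives remain i.i.d. with full support. The type-I error must be at most $\epsilon$ uniformly over all stationary sources whose $\beta$-mixing coefficients are bounded by a known sequence $b(t)\downarrow0$.

First, some test matches the Gutman second-order term at every alternative if, and only if, $tb(t)\to0$. Second, for $\epsilon<1/2$, the optimal second-order correction has order $\sqrt n+L_n$, where $L_n=\min_t\{t+nb(t)/\epsilon\}$. Third, for $b(t)\sim ct^{-a}$ with $0<a<1$ and tests that treat the two samples symmetrically, the optimal coefficient of $L_n$ tends to an explicit Kullback-Leibler divergence as $\epsilon\to0$. In contrast, for $\epsilon<1/2$, a divergence test can have a finite second-order term only if $\sum_t b(t)<\infty$.

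## I. Introduction

In two-sample testing, we observe independent sequences $X^n$ and $Y^n$ over an alphabet of size $k$ and ask whether one source produced both. When the sequences are independent and identically distributed (i.i.d.) according to $P_1$ and $P_2$, the problem is
$$H_0: P_1=P_2\quad\text{vs.}\quad H_1:P_1\ne P_2 .$$
Zhu *et al.* [1] showed that, for a fixed type-I error $\epsilon$, the best exponent of the type-II error $\beta_n$ is $2D_{\rm B}$, twice the Bhattacharyya distance. Grootveld, Chen, and Gandikota [2] added a strong converse. The exponent is attained by the Gutman test [3], [4]. Building on their work on goodness of fit [5], Harsha, Ravi, and Koch [6] showed that the Gutman test, and other tests that compare the two types by an invariant divergence, satisfy
$$-\ln\beta_n=2nD_{\rm B}-\sqrt{nV\,\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon)}+o(\sqrt n).\tag{1}$$
Here $V$ is a divergence variance and $\mathsf Q_{\chi^2_{k-1}}$ is the chi-square tail probability.

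The threshold behind (1) is calibrated for memoryless sources. If the common source has memory, the test may report a difference far more often than $\epsilon$ allows. Some restriction on the memory is unavoidable, since Ryabko [7] proved that no two-sample test is consistent for all stationary ergodic sources. Gutman [3] treated Markov sources at the level of exponents. For mixing sources, Ryabko and Mary [8] gave error bounds, and self-normalized block statistics were studied by Ibragimov and Müller [9] and by Chen *et al.* [10]. To our knowledge, it was not known whether (1) is compatible with validity over a mixing class, and no lower bound on the cost of such validity was available.

We answer both questions. We keep the full-support i.i.d. alternatives of [6], so that the results can be compared with (1). We require the type-I error constraint to hold uniformly over all stationary sources with $\beta$-mixing coefficients at most $b(t)$, where $b(t)\downarrow0$ is known.

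This protection costs nothing at second order exactly when $tb(t)\to0$ (Theorem 1). For $\epsilon<1/2$, we find the order of the optimal correction to $2nD_{\rm B}$ for every $b$ (Theorem 2). If $b(t)\sim ct^{-a}$ with $0<a<1$, this order is $n^{1/(1+a)}$, and we find the sharp constant for symmetric tests as $\epsilon\to0$ (Theorem 3). Divergence tests, which see only the two types, can be strictly suboptimal in order (Proposition 1).

Several of our tools are classical: blocking of mixing sequences [11], sign symmetry of self-normalized sums [12], and big and small blocks in self-normalization [10]. The mixing rate $o(1/t)$ also appears in the central limit theorem of Merlevède and Peligrad [13]. Terms of the form $nb(t)/t$ appear in Rio's Fuk-Nagaev inequalities [14]. These results concern the law of partial sums, whereas our lower bounds apply to all tests. Second-order optimality among universal tests was studied for i.i.d. goodness of fit by Watanabe [15].

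Section II states the problem and Section III presents two tests. Section IV constructs the null sources behind the lower bounds. Section V contains the main results, and Section VI discusses divergence tests.

## II. Problem Formulation

Let $\mathcal Z=\{1,\dots,k\}$ with $k\ge2$, and let $\mathcal P(\mathcal Z)$ be the set of strictly positive distributions on $\mathcal Z$. A *source* is the law $\mu$ of a stationary $\mathcal Z$-valued process $(Z_t)_{t\in\mathbb Z}$.

**Definition 1.** The $\beta$-mixing coefficient $\mathsf m_\mu(t)$ is the total variation distance between the joint law of $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge t}$ and the product of their laws. A *profile* is a nonincreasing sequence $b(1),b(2),\ldots$ in $[0,1]$ that tends to zero. We set $b(0)=1$ and
$$\mathcal M(b)\triangleq\{\mu:\mathsf m_\mu(t)\le b(t)\text{ for all }t\ge1\}.$$

For $b\equiv0$, this is the class of i.i.d. sources.

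The sequences $X^n$ and $Y^n$ are always independent of each other. Under $H_0$, both are drawn from one unknown $\mu\in\mathcal M(b)$. Under $H_1$, they are i.i.d. according to distinct $P_1,P_2\in\mathcal P(\mathcal Z)$, and we call $(P_1,P_2)$ an *alternative*.

A test $\mathsf T_n(x^n,y^n)\in[0,1]$ specifies the probability of accepting $H_0$. Its type-I and type-II errors are $\alpha_n(\mu)$ and $\beta_n(P_1,P_2)$. A sequence of tests is *valid* at level $\epsilon\in(0,1)$ if
$$\sup_{\mu\in\mathcal M(b)}\alpha_n(\mu)\le\epsilon\quad\text{for all sufficiently large }n.\tag{2}$$
It is *universal* if it does not depend on the alternative. It may depend on $b$ and $\epsilon$.

Let $D_{\rm B}\triangleq-\ln\sum_z\sqrt{P_1(z)P_2(z)}$. We study the *back-off*
$$\Delta_n=\Delta_n(P_1,P_2)\triangleq2nD_{\rm B}+\ln\beta_n(P_1,P_2).$$
The second-order term of [6] is the limit of $-\Delta_n/\sqrt n$.

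### A. Notation

Order symbols refer to $n\to\infty$, and $\|\cdot\|$ is the Euclidean norm. For an alternative, put
$$P^*\triangleq e^{D_{\rm B}}\sqrt{P_1P_2},\qquad f\triangleq\tfrac12\ln\frac{P_1}{P_2},\qquad V\triangleq2\operatorname{Var}_{P^*}(f).$$
Then
$$P_1=P^*e^{f-D_{\rm B}},\qquad P_2=P^*e^{-f-D_{\rm B}}.\tag{3}$$
Hence $D_{\rm KL}(P^*\|P_1)+D_{\rm KL}(P^*\|P_2)=2D_{\rm B}$, and $V$ equals the quantity $V_{\rm KL}(P^*\|P_1)+V_{\rm KL}(P^*\|P_2)$ of [6].

Let $\mathbf u(z)\in\mathbb R^{k-1}$ be the $z$-th unit vector for $z<k$, and let $\mathbf u(k)=0$. Let $\mathbf f$ have entries $f(z)-f(k)$ for $z<k$. For $I\subseteq\{1,\dots,n\}$, put
$$\mathbf S(I)\triangleq\sum_{t\in I}\bigl(\mathbf u(X_t)-\mathbf u(Y_t)\bigr),\qquad\mathbf S\triangleq\mathbf S(\{1,\dots,n\}).$$
We write $\mathsf E_*$ for expectation when all letters are i.i.d. according to $P^*$. By (3), every test satisfies
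$$e^{\Delta_n}=\mathsf E_*\bigl[\mathsf T_n\,e^{\mathbf f^{\mathsf T}\mathbf S}\bigr].\tag{4}$$

### B. The Memory Length

For $x>0$, define
$$L_n(x)\triangleq\min_{t\ge1}\Bigl\{t+\frac{nb(t)}{x}\Bigr\}.$$
We have $1\le L_n(x)=o(n)$ and
$$\frac{x}{x'}L_n(x)\le L_n(x')\le L_n(x)\qquad\text{for }x\le x'.\tag{5}$$
Comparing $t$ with the minimizer gives
$$\min\{t,nb(t)\}\le L_n(1)\ \text{ for all }t,\qquad nb(t)\le L_n(1)\ \text{ for }t\ge L_n(1).\tag{6}$$
If $tb(t)\to0$, then $L_n(1)=o(\sqrt n)$, as one sees by taking $t=\lceil\delta\sqrt n\rceil$ with $\delta$ small. The same choice and (6) show that $L_n(1)=O(\sqrt n)$ if, and only if, $tb(t)$ is bounded.

We use three standard properties of a source in $\mathcal M(b)$.

- **(M1)** If the events $F$ and $F'$ depend on times $\le s$ and $\ge s+t$, respectively, then $\Pr(F\cap F')\le\Pr(F)\Pr(F')+b(t)/2$.
- **(M2)** If the random vectors $\mathbf U$ and $\mathbf U'$ depend on these two sets of times and have norm at most $\rho$, then $|\mathsf E[\mathbf U^{\mathsf T}\mathbf U']-\mathsf E[\mathbf U]^{\mathsf T}\mathsf E[\mathbf U']|\le2\rho^2b(t)$.
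- **(M3)** The joint law of $j$ segments at mutual distance at least $t$ is within total variation distance $(j-1)b(t)$ of the product of their laws.

For (M1), apply Definition 1 to the event that both or neither of $F,F'$ occur. Property (M2) is immediate, and (M3) follows by induction on $j$.

## III. Two Universal Tests

### A. The Self-Normalized Test

Partition $\{1,\dots,n\}$ into intervals $I$ with weights $w_I>0$. For $w_0>0$, put
$$\mathbf M\triangleq w_0\mathbf I+\sum_Iw_I\,\mathbf S(I)\mathbf S(I)^{\mathsf T}.$$
The *self-normalized test* with threshold $r$ accepts $H_0$ if $\mathbf S^{\mathsf T}\mathbf M^{-1}\mathbf S\le r$. It compares the two types in a Mahalanobis distance that is estimated from the time order of the data.

**Lemma 1.** For every alternative, there are $c_0,C_0>0$ such that
$$\Delta_n\le\frac r{4\gamma}+\gamma w_0\|\mathbf f\|^2+\sum_I\gamma w_I|I|\bigl(V+C_0\gamma w_I|I|\bigr)$$
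whenever $\gamma>0$ and $\gamma w_I|I|\le c_0$ for all $I$.

*Proof:* On the acceptance region, the Cauchy-Schwarz inequality gives
$$\mathbf f^{\mathsf T}\mathbf S\le\sqrt{r\,\mathbf f^{\mathsf T}\mathbf M\mathbf f}\le\frac r{4\gamma}+\gamma\,\mathbf f^{\mathsf T}\mathbf M\mathbf f .$$
Under $\mathsf E_*$, the variables $W_I=(\mathbf f^{\mathsf T}\mathbf S(I))^2/|I|$ are independent and have mean $V$. By Hoeffding's inequality, there is a $c_0>0$ such that $\mathsf E_*[e^{2c_0W_I}]\le2$ for intervals of every length. For $0\le s\le c_0$, it follows that
$$\mathsf E_*[e^{sW_I}]\le1+sV+s^2\mathsf E_*[W_I^2e^{c_0W_I}]\le e^{sV+C_0s^2}.$$
Substitute these bounds into (4), with $s=\gamma w_I|I|$. ∎

### B. The Trimmed Test

Fix $\delta\in(0,1)$, and put $L=L_n(\epsilon)$ and $\ell=\lceil(1+\delta)L\rceil$. We identify the type of a sequence with the average of $\mathbf u$ over its letters.

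The *trimmed test* accepts $H_0$ if one can delete $\ell$ consecutive letters from one of the two sequences so that the two resulting types are within Euclidean distance $\delta L/n$. This test is symmetric in $X^n$ and $Y^n$.

## IV. Burst Sources

The lower bounds use sources that are memoryless except during rare long bursts. Fix distributions $P,R_+,R_-$, a length $\ell$, and an intensity $\lambda>0$. Independently, each time $s\in\mathbb Z$ is marked with probability $\lambda/n$, and each mark receives a uniform random sign. A mark at $s$ starts a *burst* covering the times $s,\dots,s+\ell-1$.

Given the marks, the letters are independent. An uncovered letter has law $P$. A covered letter has law $R_+$ or $R_-$, according to the sign of the latest mark. For each $n$, this defines a stationary source.

**Lemma 2.** If $\ell\le L_n(2\lambda)$, then the burst source belongs to $\mathcal M(b)$.

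*Proof:* The past $(Z_s)_{s\le0}$ and the future $(Z_s)_{s\ge t}$ are conditionally independent given the configuration $\Xi$ of marks in $(t-\ell,0]$. Generating the future from an independent copy $\Xi'$ produces the product law. Hence
$$\mathsf m_\mu(t)\le\Pr(\Xi\ne\Xi')\le2\Pr(\Xi\text{ contains a mark}).\tag{7}$$
The right-hand side is at most $2\lambda(\ell-t)^+/n$, which is at most $b(t)$ by the definition of $L_n(2\lambda)$. ∎

Draw $X^n$ and $Y^n$ independently from a burst source, with $\lambda$ fixed and $\ell=o(n)$. Call the marks *regular* if no burst crosses an end of $\{1,\dots,n\}$ and no two bursts of the same sequence overlap inside it. The marks are irregular with probability $O(\ell/n)\to0$. The numbers $N^X_+,N^X_-,N^Y_+,N^Y_-$ of bursts of each sign converge in law to independent Poisson variables of mean $\lambda/2$.

Given the marks, the observations have a product law, to which the next lemma applies.

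**Lemma 3.** Let $\nu$ be a law of $(X^n,Y^n)$ under which all $2n$ letters are independent, and define its *gain* by
$$G(\nu)\triangleq2nD_{\rm B}-D_{\rm KL}(\nu\|P_1^n\times P_2^n).$$
There is a constant $C_1$, depending only on the alternative, such that every test and every $y>0$ satisfy
$$\mathsf E_\nu[\mathsf T_n]\le\frac{C_1}{y^2}+\exp\bigl(\Delta_n-G(\nu)+y\sqrt n\bigr).$$
In particular, if $\mathsf E_\nu[\mathsf T_n]$ is bounded away from zero, then $\Delta_n\ge G(\nu)-O(\sqrt n)$.

*Proof:* The variance of $\ln(R/P_i)$ under $R$ is bounded uniformly over all distributions $R$ on $\mathcal Z$. So the log-likelihood ratio of $\nu$ to $P_1^n\times P_2^n$ has $\nu$-variance at most $C_1n$. It exceeds its mean by more than $y\sqrt n$ with probability at most $C_1/y^2$. The complementary event contributes at most $\beta_n\exp(2nD_{\rm B}-G(\nu)+y\sqrt n)$ to $\mathsf E_\nu[\mathsf T_n]$. ∎

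## V. Asymptotics under a Mixing Null Hypothesis

The first theorem identifies the profiles for which the performance in (1) can be retained.

**Theorem 1.** Let $b$ be a profile, let $0<\epsilon<1$, and put $q=\mathsf Q^{-1}_{\chi^2_{k-1}}(\epsilon)$.

1. If $tb(t)\to0$, then there is a valid universal sequence of self-normalized tests such that, at every alternative,
$$\Delta_n\le\sqrt{nVq}+o(\sqrt n).$$
2. If $tb(t)\not\to0$, then no valid sequence of tests has this property. More precisely, for every valid sequence, every $P\in\mathcal P(\mathcal Z)$, and every $v>0$, some alternative with $P^*=P$ and $V=v$ satisfies
$$\varlimsup_{n\to\infty}\Delta_n/\sqrt n>\sqrt{Vq}.$$

*Proof:* See Appendices A and B. ∎

The next theorem gives the order of the optimal back-off for every profile.

**Theorem 2.** Let $b$ be a profile and let $0<\epsilon<1/2$. There is a valid universal sequence of tests with $\Delta_n=O(\sqrt n+L_n(\epsilon))$ at every alternative. Conversely, for every alternative, there is a $c_1>0$ such that every valid sequence, universal or not, satisfies
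$$\Delta_n\ge c_1\bigl(\sqrt n+L_n(\epsilon)\bigr)\quad\text{for all sufficiently large }n.$$

*Proof:* See Appendix C. ∎

Thus, for $\epsilon<1/2$, the exponent $2D_{\rm B}$ is attainable for every profile, while a back-off $O(\sqrt n)$ is attainable if, and only if, $tb(t)$ is bounded.

For $b(t)\sim ct^{-a}$ with $c>0$ and $0<a<1$, a direct minimization gives
$$L_n(\epsilon)\sim\Bigl(1+\frac1a\Bigr)\Bigl(\frac{acn}\epsilon\Bigr)^{1/(1+a)},\tag{8}$$
which dominates $\sqrt n$. For small $\epsilon$, the coefficient of this term is
$$D^*\triangleq\max\{D_{\rm KL}(P^*\|P_1),D_{\rm KL}(P^*\|P_2)\}.$$

**Theorem 3.** Let $b$ be a profile with $b(t)\sim ct^{-a}$, where $c>0$ and $0<a<1$. For every $\delta\in(0,1)$, there is an $\epsilon_0>0$, depending only on $\delta$ and $a$, such that the following holds for every $\epsilon<\epsilon_0$ and every alternative.

1. The trimmed test is valid and satisfies
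$$\varlimsup_{n\to\infty}\frac{\Delta_n}{L_n(\epsilon)}\le(1+\delta)D^*+\delta\|\mathbf f\|.$$
2. Every valid sequence of tests satisfies
$$\varliminf_{n\to\infty}\frac{\max\{\Delta_n(P_1,P_2),\Delta_n(P_2,P_1)\}}{L_n(\epsilon)}\ge\frac{D^*}{1+\delta}.$$

*Proof:* See Appendix D. ∎

For a symmetric test, the two back-offs in the second part coincide. The optimal counterpart of (1) for symmetric tests is therefore
$$-\ln\beta_n=2nD_{\rm B}-(D^*+\zeta_{n,\epsilon})\Bigl(1+\frac1a\Bigr)\Bigl(\frac{acn}\epsilon\Bigr)^{1/(1+a)},$$
where $\lim_{\epsilon\to0}\varlimsup_{n\to\infty}|\zeta_{n,\epsilon}|=0$. The variance $V$ and the chi-square quantile have disappeared. With $\delta\to0$ sufficiently slowly as $\epsilon\to0$, the trimmed test attains this expansion at all alternatives simultaneously.

### A. Proof Outline

By (3), a type-II error is most likely to occur when both samples resemble $P^*$. Suppose that a test also accepts when $X^n$ contains a stretch of $\ell$ letters drawn from $P_1$. Under the alternative, these letters need not imitate $P^*$, so $\ln\beta_n$ grows by about $\ell D_{\rm KL}(P^*\|P_1)$.

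By Lemma 2, a null source can place such a stretch of length $L_n(x)$ in one of the samples with probability about $x$. A test must either accept the stretch or spend about $x$ of its type-I error on it. Taking $x$ slightly above $\epsilon$ gives the converse of Theorem 3. If $tb(t)\not\to0$, then a test with back-off $O(\sqrt n)$ spends a fixed part of $\epsilon$ in this way, and too little remains for the i.i.d. null. This gives the converse of Theorem 1.

For achievability, we make distant blocks nearly independent by (M3). When $tb(t)\to0$, blocks of length $o(\sqrt n)$ suffice, and Lemma 1 shows that estimating $\mathbf M$ from them costs only $o(\sqrt n)$. For slow mixing and small $\epsilon$, we show instead that a large discrepancy between the types usually comes from one interval in one sequence.

## VI. Asymptotics of Divergence Tests

A test is *type-based* if it depends only on the types of $X^n$ and $Y^n$. Every divergence test of [6] is type-based, whether the divergence is invariant or not. This remains so if its threshold is computed from the types.

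**Proposition 1.** Let $b$ be a profile and let $0<\epsilon<1/2$. If $\sum_tb(t)<\infty$, then there is a valid sequence of divergence tests with $\Delta_n=O(\sqrt n)$ at every alternative. If $\sum_tb(t)=\infty$, then every valid sequence of type-based tests satisfies $\Delta_n/\sqrt n\to\infty$ at every alternative.

*Proof:* See Appendix E. ∎

For example, let $b(t)=1/(t\ln(t+2))$ and $\epsilon<1/2$. Every valid divergence test then has second-order term $-\infty$, while the self-normalized test performs at least as well as (1).

We have not determined the exact constant in Theorem 2 for a fixed $\epsilon$ and slow mixing, or for the critical rate $b(t)\sim c/t$. Alternatives with memory are not treated. The burst sources of Section IV change with $n$, so the converses of Theorems 1–3 rely on the supremum in (2).

## Appendix A: Proof of Theorem 1, Part 1

We begin with a symmetrization. Let $\boldsymbol\xi_i$ be independent symmetric random vectors, and put $\mathbf M'=w\mathbf I+\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\mathsf T}$ with $w>0$. Multiplying the $\boldsymbol\xi_i$ by independent uniform signs $\sigma_i$ changes neither their law nor $\mathbf M'$. Hence $\mathbf M'^{-1/2}\sum_i\boldsymbol\xi_i$ has the law of $\sum_i\sigma_i\mathbf v_i$, where the vectors $\mathbf v_i=\mathbf M'^{-1/2}\boldsymbol\xi_i$ are independent of the signs and
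$$\sum_i\mathbf v_i\mathbf v_i^{\mathsf T}\preceq\mathbf I,\qquad\|\mathbf v_i\|^2\le\frac{\|\boldsymbol\xi_i\|^2}w,\qquad\mathsf E\Bigl\|\sum_i\sigma_i\mathbf v_i\Bigr\|^2\le k-1.\tag{9}$$
Under $H_0$, each $\mathbf S(I)$ is symmetric, because $X^n$ and $Y^n$ are independent and have the same law.

Let $g=\lceil L_n(1)\rceil$, $\rho=g/\sqrt n$, and $B=\lceil\sqrt{\rho n}\rceil$. Then $\rho\to0$. For large $n$,
$$g/B\le\rho^{1/2},\qquad B\le2\sqrt{\rho n},\qquad nb(g)\le g,$$
where the last bound follows from (6).

Cut $\{1,\dots,n\}$ alternately into long intervals of length $B$ and short intervals of length $g$. Start with a long interval and truncate the last interval if necessary. Give weight $1$ to the long intervals and weight $\rho^{-1/4}$ to the short ones, and let $w_0=\rho^{1/2}n$.

### A. Type-I Error

Write $\mathbf S=\mathbf S_1+\mathbf S_2$ for the sums over the long and short intervals, and put
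$$\mathbf M_1=\rho^{1/2}n\mathbf I+\sum_{I\text{ long}}\mathbf S(I)\mathbf S(I)^{\mathsf T},\qquad\mathbf M_2=\rho^{3/4}n\mathbf I+\sum_{I\text{ short}}\mathbf S(I)\mathbf S(I)^{\mathsf T}.$$
Since $\mathbf M\succeq\mathbf M_1$ and $\mathbf M\succeq\rho^{-1/4}\mathbf M_2$,
$$\|\mathbf M^{-1/2}\mathbf S\|\le\|\mathbf M_1^{-1/2}\mathbf S_1\|+\rho^{1/8}\|\mathbf M_2^{-1/2}\mathbf S_2\|.\tag{10}$$

Apply (M3) to both sequences. The long intervals may be treated as independent at a total variation cost of at most $2nb(g)/B\le2\rho^{1/2}$. The same holds, separately, for the short intervals. By (9), the last term in (10) tends to zero in probability, uniformly over $\mathcal M(b)$.

For the first term, (9) gives $\|\mathbf v_i\|^2\le2B^2/(\rho^{1/2}n)\le8\rho^{1/2}$. Consider any sequence of deterministic arrays $(\mathbf v_i)$ that satisfy this bound and $\sum_i\mathbf v_i\mathbf v_i^{\mathsf T}\preceq\mathbf I$. Every subsequence has a further subsequence along which $\sum_i\mathbf v_i\mathbf v_i^{\mathsf T}\to\mathbf C\preceq\mathbf I$. Along it, $\sum_i\sigma_i\mathbf v_i$ converges in law to $\mathcal N(0,\mathbf C)$ by Lindeberg's theorem. The squared norm of this limit is stochastically at most $\chi^2_{k-1}$.

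Since the arrays were arbitrary, the resulting tail bound is uniform in them. For every fixed threshold $r>q$, we obtain
$$\varlimsup_{n\to\infty}\sup_{\mu\in\mathcal M(b)}\alpha_n(\mu)\le\mathsf Q_{\chi^2_{k-1}}(r)<\epsilon.$$
A diagonal argument yields thresholds $r_n\to q$ for which the tests are valid.

### B. Type-II Error

Take $\gamma=\sqrt{q/(4nV)}$ in Lemma 1. Then $\max_I\gamma w_I|I|\to0$ and $\gamma w_0=o(\sqrt n)$. The short intervals have total length at most $ng/B$, so $\sum_Iw_I|I|\le n(1+\rho^{1/4})$. Consequently,
$$\Delta_n\le\frac{r_n}{4\gamma}+\gamma nV+o(\sqrt n)=\sqrt{nVq}+o(\sqrt n).\qquad∎$$

## Appendix B: Proof of Theorem 1, Part 2

Let $\mathcal F$ be the set of alternatives with $P^*=P$ and $V=v$. Let $\mathbf C\succ0$ be the covariance matrix of $\mathbf u(Z)$ for $Z\sim P$. Every vector $\mathbf f$ with $2\mathbf f^{\mathsf T}\mathbf C\mathbf f=v$ arises from a member of $\mathcal F$, namely $P_1\propto Pe^{\mathbf f^{\mathsf T}\mathbf u}$ and $P_2\propto Pe^{-\mathbf f^{\mathsf T}\mathbf u}$.

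Suppose, for a contradiction, that a valid sequence of tests satisfies
$$\varlimsup_{n\to\infty}\Delta_n/\sqrt n\le\sqrt{vq}\quad\text{at every member of }\mathcal F.\tag{11}$$

### A. The Type-I Error at the I.I.D. Source Is Below $\epsilon$

Fix $(P_1,P_2)\in\mathcal F$ and note that $(P_2,P_1)\in\mathcal F$. Let $C_1$ be a constant for which Lemma 3 holds at both alternatives, and put $\delta=(1-\epsilon)/2$. Choose $y$ with $C_1/y^2\le\delta$, and then $A$ with
$$A\,D_{\rm KL}(P\|P_1)>\sqrt{vq}+y.$$

By assumption, there are a constant $c'>0$ and infinitely many $\ell$ with $b(\ell)\ge c'/\ell$. We work along the corresponding sample sizes $n=\lfloor\ell^2/A^2\rfloor$. For large $\ell$, we have $\ell\ge A\sqrt n$ and $n\ge\ell^2/(2A^2)$. If $0<\lambda\le c'/(4A^2)$, then
$$2\lambda\ell/n\le c'/\ell\le b(t)\qquad\text{for }t\le\ell,$$
so $\ell\le L_n(2\lambda)$. By Lemma 2, the burst source with base law $P$ and $R_+=R_-=P_1$ lies in $\mathcal M(b)$.

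Consider regular marks with exactly one burst in the two sequences together. The gain of the conditional law is $\ell D_{\rm KL}(P\|P_1)$. This gain refers to the alternative $(P_1,P_2)$ if the burst is in $X^n$, and to $(P_2,P_1)$ if it is in $Y^n$. By Lemma 3 and (11), the test rejects with conditional probability at least $1-\delta-o(1)$, uniformly in the position of the burst.

If there is no burst, the test rejects with probability $\alpha_n(P)$, its type-I error at the i.i.d. source $P$. Validity therefore gives
$$\epsilon\ge e^{-2\lambda}\bigl(\alpha_n(P)+2\lambda(1-\delta)\bigr)-o(1).$$
Along our sample sizes, it follows that
$$\varlimsup\alpha_n(P)\le\epsilon'\triangleq\epsilon e^{2\lambda}-2\lambda(1-\delta).$$
Since $1-\delta>\epsilon$, we can fix $\lambda$ so small that $\epsilon'<\epsilon$.

### B. Some Alternative Has a Larger Back-Off

Choose $q<q''<q'$ with $\mathsf Q_{\chi^2_{k-1}}(q')>\epsilon'$. When all letters are i.i.d. according to $P$, the vector $\mathbf N=(2n\mathbf C)^{-1/2}\mathbf S$ is asymptotically standard normal. Hence $\mathsf E_*[\mathsf T_n\mathbf 1\{\|\mathbf N\|^2\ge q'\}]$ is eventually bounded away from zero along our sample sizes.

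There is a finite set of unit vectors such that every $\mathbf x$ with $\|\mathbf x\|^2\ge q'$ satisfies $\mathbf w^{\mathsf T}\mathbf x\ge\sqrt{q''}$ for some $\mathbf w$ in the set. Thus, for one such $\mathbf w$, some $\delta'>0$, and infinitely many $n$,
$$\mathsf E_*\bigl[\mathsf T_n\mathbf 1\{\mathbf w^{\mathsf T}\mathbf N\ge\sqrt{q''}\}\bigr]\ge\delta'.$$

Take the member of $\mathcal F$ with $\mathbf f=\sqrt{v/2}\,\mathbf C^{-1/2}\mathbf w$. Then $\mathbf f^{\mathsf T}\mathbf S=\sqrt{nv}\,\mathbf w^{\mathsf T}\mathbf N$. By (4), $\Delta_n\ge\sqrt{nvq''}+\ln\delta'$ for infinitely many $n$, which contradicts (11). ∎

## Appendix C: Proof of Theorem 2

By (5), we may replace $L_n(\epsilon)$ by $L_n(1)$.

### A. Upper Bound

Use the self-normalized test with intervals of length $B=\lceil8L_n(1)/\epsilon\rceil$, the last one possibly shorter. Set $w_0=w_I=1$ and $r=16(k-1)/\epsilon$.

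As in (10), $\|\mathbf M^{-1/2}\mathbf S\|$ is at most the sum of two self-normalized norms, one for the odd-numbered intervals and one for the even-numbered intervals. By (M3) and (6), each family may be treated as independent at a total variation cost of at most $2nb(B)/B\le\epsilon/4$. By (9) and Markov's inequality, each norm exceeds $\sqrt r/2$ with probability at most $\epsilon/4+4(k-1)/r=\epsilon/2$. So the test is valid.

Lemma 1 with $\gamma=\min\{c_0/B,1/\sqrt n\}$ gives $\Delta_n=O(\sqrt n+B)$.

### B. Lower Bound

Choose $z>0$ such that a standard normal variable exceeds $z$ with probability greater than $\epsilon$. Validity at the i.i.d. source $P^*$ and the central limit theorem show that $\mathsf E_*[\mathsf T_n\mathbf 1\{\mathbf f^{\mathsf T}\mathbf S\ge z\sqrt{nV}\}]$ is eventually bounded away from zero. By (4),
$$\Delta_n\ge z\sqrt{nV}-O(1).\tag{12}$$

Next, take the burst source with base law $P^*$, burst laws $R_\pm=P^*\pm\eta(P_1-P_2)$, and length $\ell=\lfloor L_n(2\lambda)\rfloor$. The constants $\lambda$ and $\eta$ are chosen below. Put $\kappa=\mathsf E_{P_1}[f]-\mathsf E_{P_2}[f]>0$. By (3),
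$$D_{\rm KL}(P^*\|P_1)-D_{\rm KL}(R_\pm\|P_1)=\pm\eta\kappa-D_{\rm KL}(R_\pm\|P^*),$$
$$D_{\rm KL}(P^*\|P_2)-D_{\rm KL}(R_\pm\|P_2)=\mp\eta\kappa-D_{\rm KL}(R_\pm\|P^*).$$
Moreover, $D_{\rm KL}(R_\pm\|P^*)\le C_2\eta^2$ for a constant $C_2$.

Let $N$ be the total number of bursts, and put $K=N_+^X-N_-^X-N_+^Y+N_-^Y$. For regular marks, the conditional law $\nu$ satisfies
$$G(\nu)\ge\ell(\eta\kappa K-C_2\eta^2N).$$

In the limit, $K$ is the difference of two independent Poisson variables of mean $\lambda$. Its probability of being positive tends to $1/2$ as $\lambda\to\infty$. We can therefore fix $\lambda$ and $N_0$ so that the event $\{K\ge1,\ N\le N_0\}$ has limiting probability greater than $\epsilon$. Then fix $\eta>0$ so small that $R_\pm\in\mathcal P(\mathcal Z)$ and $C_2\eta N_0\le\kappa/2$.

By Lemma 2 and validity, some regular configuration in this event is accepted with conditional probability bounded away from zero. Lemma 3 gives
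$$\Delta_n\ge\ell\eta\kappa/2-O(\sqrt n).\tag{13}$$
By (5), $\ell$ has the order of $L_n(1)$. A convex combination of (12) and (13), with a sufficiently small weight on (13), proves the claim. None of the constants depends on the tests. ∎

## Appendix D: Proof of Theorem 3

Write $L=L_n(\epsilon)$. By (8), $\sqrt n=o(L)$ and $L=o(n)$.

### A. Converse

By symmetry, assume that $D^*=D_{\rm KL}(P^*\|P_1)$. Take the burst source with base law $P^*$, burst laws $R_\pm=P_1$, intensity $\lambda=(1+\delta)\epsilon/2$, and length $\lfloor L_n(2\lambda)\rfloor$. By (5), this length is at least $L/(1+\delta)-1$.

The probability of regular marks with exactly one burst tends to $2\lambda e^{-2\lambda}$, which exceeds $\epsilon$ when $\epsilon$ is small. So a valid test accepts one such configuration with conditional probability bounded away from zero. Apply Lemma 3 to $(P_1,P_2)$ if the burst is in $X^n$, and to $(P_2,P_1)$ otherwise. This gives
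$$\max\{\Delta_n(P_1,P_2),\Delta_n(P_2,P_1)\}\ge\frac{D^*L}{1+\delta}-O(\sqrt n).$$

### B. Type-II Error of the Trimmed Test

From now on, $\ell=\lceil(1+\delta)L\rceil$. Fix an interval of length $\ell$ to be deleted from $X^n$. Let $\bar f_X$ be the average of $f$ over the remaining letters, and let $\bar f_Y$ be its average over $Y^n$. Let $\mathcal E$ be the event that the two types are within distance $\delta L/n$. By (3), the probability of $\mathcal E$ under the alternative is
$$e^{-(2n-\ell)D_{\rm B}}\,\mathsf E_*\bigl[\mathbf 1_{\mathcal E}\,e^{(n-\ell)\bar f_X-n\bar f_Y}\bigr].$$

On $\mathcal E$, the exponent inside the expectation is at most $\delta L\|\mathbf f\|-\ell\bar f_Y$. Hoeffding's lemma gives
$$\ln\mathsf E_*[e^{-\ell\bar f_Y}]\le-\ell\,\mathsf E_{P^*}[f]+O(\ell^2/n).$$
Since $D_{\rm B}-\mathsf E_{P^*}[f]=D_{\rm KL}(P^*\|P_1)$, the logarithm of the probability of $\mathcal E$ is at most
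$$-2nD_{\rm B}+\ell D_{\rm KL}(P^*\|P_1)+\delta L\|\mathbf f\|+o(L).$$
A deletion from $Y^n$ gives the same bound with $P_2$ in place of $P_1$. A union bound over the at most $2n$ deletions proves the bound on $\Delta_n$.

### C. Type-I Error of the Trimmed Test

In this subsection, $C$ denotes constants that depend only on $a$. All bounds hold for sufficiently large $n$, uniformly over $\mu\in\mathcal M(b)$. By (8), for each fixed $s>0$,
$$nb(\lfloor sL\rfloor)\le C\epsilon s^{-a}L,\qquad n\sum_{0\le t\le sL}b(t)\le C\epsilon s^{1-a}L^2.\tag{14}$$
We will choose $A\ge1$, then $\eta\le\delta/100$, and then $\epsilon_0$, all depending only on $\delta$ and $a$.

Consider one sequence $Z^n$ drawn from $\mu$. Put $\mathbf W_t=\mathbf u(Z_t)-\mathsf E[\mathbf u(Z_t)]$, so that $\|\mathbf W_t\|\le\sqrt2$. Let $B=\lfloor\eta L\rfloor$ and $m=\lfloor n/B\rfloor$. Let $\mathbf U_1,\dots,\mathbf U_m$ be the sums of $\mathbf W_t$ over consecutive blocks of length $B$.

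Call block $i$ *bad* if $\|\mathbf U_i\|>\eta B$, and let $\pi$ be the probability of this event. Put $\mathbf U_i'=0$ for bad blocks and $\mathbf U_i'=\mathbf U_i$ otherwise.

*Step 1: Bad blocks are rare.* By (M2), (14), and Markov's inequality,
$$m\,\mathsf E\|\mathbf U_1\|^2\le8n\sum_{t=0}^Bb(t)\le C\epsilon\eta^{1-a}L^2,\qquad m\pi\le C\eta^{-4}\epsilon.\tag{15}$$

*Step 2: The other blocks have a small sum.* Form groups of $\lceil AL/B\rceil$ consecutive blocks, the last group possibly smaller. By (M3) and (14), the odd-numbered groups may be treated as independent at a total variation cost of at most $C\epsilon A^{-1-a}$. The same holds for the even-numbered groups.

We next bound the variance, meaning the trace of the covariance matrix, of the sum of $\mathbf U_i'$ over each group. Pairs of equal or adjacent blocks contribute at most $\mathsf E\|\mathbf U_1\|^2$ each. By (M2), a pair whose indices differ by $j\ge2$ contributes at most $2\eta^2B^2b((j-1)B)$. Since $b$ is nonincreasing, the variances of all groups add up to at most
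$$3m\,\mathsf E\|\mathbf U_1\|^2+4\eta^2n\sum_{1\le t\le2AL}b(t)\le C\epsilon L^2\bigl(\eta^{1-a}+\eta^2A^{1-a}\bigr).$$
Chebyshev's inequality, applied to the odd and even groups separately, yields
$$\Pr\Bigl(\Bigl\|\sum_i(\mathbf U_i'-\mathsf E\mathbf U_i')\Bigr\|>\frac{\delta L}8\Bigr)\le C\epsilon\Bigl(A^{-1-a}+\frac{\eta^{1-a}+\eta^2A^{1-a}}{\delta^2}\Bigr).$$
Choose $A$ and then $\eta$ so that the right-hand side is at most $\delta\epsilon/16$.

Since $\mathsf E\mathbf U_i=0$, we have $\|\sum_i\mathsf E\mathbf U_i'\|\le\sqrt2Bm\pi$. By (15), this is at most $\delta L/8$ for small $\epsilon$. Hence
$$\Pr\Bigl(\Bigl\|\sum_i\mathbf U_i'\Bigr\|>\frac{\delta L}4\Bigr)\le\frac{\delta\epsilon}{16}.\tag{16}$$

*Step 3: The bad blocks fit into one interval.* Let $t^*$ attain the minimum that defines $L$, so that $nb(t^*)=\epsilon(L-t^*)$. Put $g=\lceil t^*/B\rceil+1$ and $h=\lfloor\ell/B\rfloor$. Then
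$$(h-g)B\ge\ell-t^*-3B\ge L-t^*+\frac{\delta L}2,\qquad\frac{h+1}{h-g}\le\frac6\delta.$$
Let $\mathcal B$ be the event that the indices of two bad blocks differ by at least $h$. Outside $\mathcal B$, one interval of length $\ell$ covers all bad blocks.

For $1\le s\le m$, let $F_s$ be the event that a block with index in $[s-h,s]$ is bad. Let $F_s'$ be the event that a block with index at least $s+g$ is bad. These events are separated by a lag of at least $t^*$, so (M1) gives
$$\Pr(F_s\cap F_s')\le(h+1)m\pi^2+b(t^*)/2.$$

If blocks $i$ and $j\ge i+h$ are bad, then $F_s\cap F_s'$ occurs for every $s\in[i,i+h-g]$. Markov's inequality for the number of such $s$ gives
$$\Pr(\mathcal B)\le\frac{h+1}{h-g}(m\pi)^2+\frac{nb(t^*)}{2(h-g)B}\le\frac6\delta(m\pi)^2+\frac\epsilon{2+\delta}.\tag{17}$$

*Step 4: Conclusion.* Exclude the events in (16) and (17) for both sequences. Also exclude the event that both sequences contain a bad block, which has probability at most $(m\pi)^2$ by independence. By (15), the excluded probability is at most
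$$\epsilon\Bigl(\frac2{2+\delta}+\frac\delta8\Bigr)+\frac{C\epsilon^2}{\delta\eta^8}.$$
Since $2/(2+\delta)\le1-\delta/3$, this is at most $\epsilon$ when $\epsilon$ is small.

On the remaining event, assume by symmetry that $Y^n$ has no bad block. Delete from $X^n$ an interval $I$ of length $\ell$ that covers its bad blocks. The vectors $\mathbf U_i'$ of the blocks that meet $I$ have total norm at most $\eta(\ell+2B)\le3\eta L$. At most $3B$ undeleted letters lie in these blocks or after block $m$. Thus, for $X^n$,
$$\Bigl\|\sum_{t\notin I}\mathbf W_t\Bigr\|\le\frac{\delta L}4+8\eta L\le\frac{\delta L}3.$$
The same bound holds for the sum over all letters of $Y^n$.

The two sequences have the same marginal law. Once $\ell\le n/2$, their types after the deletion therefore differ by at most
$$\frac{\delta L}{3(n-\ell)}+\frac{\delta L}{3n}\le\frac{\delta L}n,$$
and the test accepts. ∎

## Appendix E: Proof of Proposition 1

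Suppose first that $\sum_tb(t)<\infty$. By (M2), there is a constant $C_3$ such that $\mathsf E\|\mathbf S\|^2\le C_3n$ for every null source. The divergence test with the squared Euclidean distance that accepts when $\|\mathbf S\|^2<C_3n/\epsilon$ is therefore valid. By (4), it has $\Delta_n\le\|\mathbf f\|\sqrt{C_3n/\epsilon}$.

Now suppose that $\sum_tb(t)=\infty$, and put $d_j=b(2^j)-b(2^{j+1})$ for $j\ge1$. Since $b(2^i)=\sum_{j\ge i}d_j$, Cauchy's condensation test gives $\sum_j2^jd_j=\infty$.

Fix $J$. Independently for every time and every $j\le J$, start a burst of length $2^j$ with probability $p_j=2^{-j-1}d_j$. Let $K_t$ indicate that time $t$ is covered, and put $\theta=\mathsf E[K_t]\le1/2$. Given the bursts, draw the letters independently with laws
$$P^*+\eta(K_t-\theta)(P_1-P_2),$$
where $\eta>0$ is small and does not depend on $J$.

This source $\mu_J$ is stationary and finitely dependent, and its marginal is $P^*$. The coupling in (7) gives
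$$\mathsf m_{\mu_J}(t)\le2\sum_{j\le J}p_j(2^j-t)^+\le\sum_{j:\,2^j>t}d_j\le b(t),$$
so $\mu_J\in\mathcal M(b)$.

For $t\ge1$, computing the probability that times $0$ and $t$ are both uncovered gives
$$\operatorname{Cov}(K_0,K_t)=(1-\theta)^2\Bigl(\prod_{j\le J}(1-p_j)^{-(2^j-t)^+}-1\Bigr)\ge\frac14\sum_{j\le J}p_j(2^j-t)^+.$$
With $\kappa$ as in Appendix C, we have $\operatorname{Cov}(f(Z_0),f(Z_t))=\eta^2\kappa^2\operatorname{Cov}(K_0,K_t)$. Consequently,
$$\sigma_J^2\triangleq\sum_{t\in\mathbb Z}\operatorname{Cov}(f(Z_0),f(Z_t))\ge\frac{\eta^2\kappa^2}8\sum_{j\le J}(2^j-1)d_j,$$
which tends to infinity with $J$.

Take $z$ as in Appendix C. Consider the event that $\mathbf f^{\mathsf T}\mathbf S\ge z\sigma_J\sqrt{2n}$ and that both types are within distance $A/\sqrt n$ of $P^*$. By the central limit theorem for finitely dependent sequences [16], its limiting probability under $\mu_J$ exceeds $\epsilon$ when $A$ is large.

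A valid type-based test must therefore accept some pair of types in this event with probability bounded away from zero. By [17, Th. 11.1.4], this pair has probability $e^{-O(\ln n)}$ when all letters are i.i.d. according to $P^*$. It follows from (4) that
$$\Delta_n\ge z\sigma_J\sqrt{2n}-O(\ln n).$$
Letting $n\to\infty$ and then $J\to\infty$ completes the proof. ∎
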